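# The Probability of Singular Arcs in Planar Low-Thrust Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuel-optimal low-thrust transfers are usually computed as if singular arcs did not occur. This work determines how often they do, for planar two-body rendezvous with fixed flight time, variable mass, and a target drawn uniformly from the reachable set. Let $\varepsilon$ be the dimensionless thrust and $e>0$ the departure eccentricity. The results hold when $\varepsilon/e$ is small, uniformly on compact subsets of an open set of departure states and flight times that has full measure. The probability of an optimal singular arc is zero unless the unpowered arc crosses one of finitely many explicit true anomalies. If it crosses one, the probability lies between two constant multiples of $\varepsilon^8/e^6+(\varepsilon/e)^{10}$. It thus decays as the eighth power of the thrust on a fixed ellipse, but does not tend to zero when $e$ is a fixed large multiple of $\varepsilon$. The optimal controls in question are globally unique, and all but a fraction $O((\varepsilon/e)^4)$ of them switch infinitely often.

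## I. Introduction

The Pontryagin Maximum Principle (PMP) prescribes full or zero thrust on a fuel-optimal trajectory, except where the switching function vanishes. Trajectory designers normally disregard the exception. To justify this, one needs the size of the set of boundary conditions whose optimal solution has a singular arc.

Intermediate-thrust extremals go back to Lawden [1]. Robbins [2] and Kopp and Moyer [3] found the second-order necessary condition that they must satisfy. Their junctions with other arcs generally involve chattering [4, 5], whose structure and stability among extremals were studied by Kupka [6] and by Zelikin and Borisov [7]. Sufficient conditions for local optimality in $L^1$-minimization are given in [8] for bang-bang extremals and in [9] for singular extremals of order one. Keplerian singular arcs have order at least two. Singular controls have also been classified for the linearized motion about a circular orbit [10, 11].

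Morelli, Giordano, Bonalli, and Topputo [12] raised the question of quantifying the occurrence of singular arcs. For planar motion they eliminated the costates from the necessary conditions, and evaluated on a grid how often the resulting singular throttle is admissible. As they point out, this percentage is conditional on the necessary conditions and is not the frequency of singular arcs. That frequency cannot be read from a codimension count either, because chattering extremals merge into singular arcs and branch out of them. To our knowledge, no two-sided estimate of it is available.

This work makes three contributions, all for planar, fixed-time transfers with thrust small compared with the departure eccentricity. First, it locates the points of an ellipse near which singular arcs are possible. Second, for generic departure data, it determines the probability of a *globally optimal* singular arc up to constant factors, uniformly as the orbit becomes circular. Third, it describes the corresponding optimal controls.

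Section II formulates the problem. Section III states and proves the results. Section IV gives some numerical values, and Section V concludes.

## II. Problem Statement

Units are chosen so that the gravitational parameter, the departure semi-major axis, and the initial mass equal one. With $U=1/|r|$ and $r\in\mathbb R^2$, the dynamics are

$$\ddot r=\nabla U(r)+\varepsilon b\,n,\qquad \dot m=-\varepsilon kc,\qquad b=c/m. \tag{1}$$

The controls are the throttle $c\in[0,1]$ and the direction $n$, with $|n|\le1$. The constant $k\ge0$ is the reciprocal of the exhaust velocity and is fixed throughout. We write $v=\dot r$ and $y=(r,v)$.

A *datum* $D=(e,\theta_0,T)\in[0,1)\times\mathbb R\times(0,\infty)$ consists of the departure eccentricity, the initial true anomaly, and the flight time. The motion is counterclockwise, and $\theta_0$ is measured from the first axis. The *departure arc* $\bar y(t)$, $0\le t\le T$, is the unpowered solution. Given a target $y_f$, the problem is

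$$\min\int_0^Tc\,dt\qquad\text{subject to Eq. (1)},\quad y(0)=\bar y(0),\quad m(0)=1,\quad y(T)=y_f. \tag{2}$$

For small $\varepsilon$, all admissible trajectories stay within $O(\varepsilon)$ of $\bar y$. By Filippov's theorem, a minimizer exists for each target in the reachable set $\mathcal R\subset\mathbb R^4$.

Let $G=D^2U(r)$. Solutions of $\ddot q=Gq$ are called *Jacobi fields*. Put $p=\varepsilon p_v$ and $\lambda=m(p^0+\varepsilon kp_m)$, where $p_v,p_m$ are the velocity and mass costates and $p^0\ge0$ is the cost multiplier. The PMP provides a nonzero solution of

$$\ddot p=Gp,\qquad\dot\lambda=\varepsilon kb\,(p\cdot n-\lambda) \tag{3}$$

with $\lambda(T)\ge0$, such that the control maximizes $c\,(p\cdot n-\lambda)$. A trajectory with such a multiplier is an *extremal*.

If $p\equiv0$, then $\lambda>0$ and $c\equiv0$. Otherwise the zeros of $p$ are isolated, and we may take $n=p/|p|$. Allowing $|n|<1$ therefore adds no minimizers. The switching function $S=|p|-\lambda$ gives $c=1$ where $S>0$ and $c=0$ where $S<0$.

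Let $X=(y,p,\dot p)$ and $\Phi_0=|p|-1$. Let $\Phi_j(X)$ be the $j$-th derivative of $\Phi_0$ along the unpowered flow, and put $\Phi=(\Phi_0,\dots,\Phi_3)$. The velocity first appears in $\Phi_3$, through the term $D^3U(v,p,n)$. Along an extremal, therefore,

$$\dot\Phi_j=\Phi_{j+1}\ \ (j\le2),\qquad\dot\Phi_3=\Phi_4+\varepsilon b\gamma,\qquad\gamma=D^3U(p,n,n), \tag{4}$$

$$\dot\lambda=\varepsilon kbS=\varepsilon kS_+/m,\qquad\frac{d}{dt}\frac Sm=\frac{\Phi_1}m, \tag{5}$$

where $S_+=\max(S,0)$.

A *singular arc* is a time interval on which $0<c<1$ almost everywhere. Let $\Sigma$ be the set of targets for which some global minimizer of Eq. (2) has a singular arc. The quantity of interest is

$$P(D,\varepsilon)=\operatorname{vol}\Sigma\,/\operatorname{vol}\mathcal R,$$

where vol is outer Lebesgue measure. All our bounds also hold for inner measure.

## III. General Results

### A. Main Statements

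Define

$$Q(x,d)=(3+5x^2)d^2-2x(3-5x)d-3x(1-3x).$$

For $0<e<1$, a true anomaly $\theta$ is *critical* if there are $x\in(0,1/3)$ and $d\in\mathbb R$ such that

$$Q(x,d)=0,\qquad1+e\cos\theta=(1-3x)(1+d)^2,\qquad e^2\sin^2\theta=4x(1-x)(1-d^2)^2. \tag{6}$$

A *critical pair* $(t_0,\bar p)$ consists of a time $t_0\in[0,T]$ and a Jacobi field along the departure arc such that $|\bar p|-1$ vanishes to order at least five at $t_0$. Lemma 1 shows that these times are exactly the passages through critical anomalies.

A datum with $e>0$ is *regular* if each of its critical pairs satisfies the following conditions.

- **(R1)** $0<t_0<T$, and the zero at $t_0$ has order exactly five.
- **(R2)** No nonzero Jacobi field $q$ satisfies $\bar p\cdot q=O((t-t_0)^4)$.
- **(R3)** All other zeros of $|\bar p|-1$ in $[0,T]$ are simple and interior.

A datum with $e=0$ is regular if $\cos2\theta_0\,\cos2(\theta_0+T)\ne0$.

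**Theorem 1.** *Every ellipse with $0<e<1$ has finitely many critical anomalies per revolution, and at least two. For small $e$ there are exactly four, equal to $\pi/4+j\pi/2+O(e)$. The regular data form a relatively open set of full measure.*

**Theorem 2.** *Let $\mathcal K$ be a compact set of regular data, which may include data with $e=0$. There are $C,\tau_0>0$ such that the following holds whenever $D\in\mathcal K$, $e>0$, and $0<\tau:=\varepsilon/e\le\tau_0$.*

1. *If the departure arc contains no critical anomaly, then $\Sigma$ is empty.*
2. *If it contains a critical anomaly, then*

$$\frac1C\left(\frac{\varepsilon^8}{e^6}+\frac{\varepsilon^{10}}{e^{10}}\right)\le P(D,\varepsilon)\le C\left(\frac{\varepsilon^8}{e^6}+\frac{\varepsilon^{10}}{e^{10}}\right). \tag{7}$$

*Statement 1 and the upper bound remain true if $\Sigma$ is replaced by the set of endpoints of all extremals, optimal or not, for which $0<c<1$ on a set of positive measure.*

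**Theorem 3.** *Under the assumptions of Theorem 2, each target in $\Sigma$ has a unique optimal thrust history. Its singular arcs lie within time $C\tau$ of a single passage through a critical anomaly. On them the throttle is strictly monotone, with $1/(C\tau)\le|\dot c|\le C/\tau$. Outside a subset of $\Sigma$ of volume at most $C\tau^4\operatorname{vol}\Sigma$, the optimal control has infinitely many full-thrust arcs and infinitely many coast arcs.*

Theorems 1 and 2 give at once the following two limits.

**Corollary 1.**

1. *For almost every datum with $T\ge2\pi$, the ratio $P/\varepsilon^8$ stays between two positive constants as $\varepsilon\to0$.*
2. *Let $(0,\theta_0,T)$ be regular, with $T>\pi/2$. There is a constant $C$ such that, for each sufficiently large $K$ and all sufficiently small $\varepsilon$, the datum $(K\varepsilon,\theta_0,T)$ satisfies $C^{-1}K^{-10}\le P\le CK^{-10}$.*

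**Remark 1.** The expression in Eq. (7) is the product $\tau\cdot\tau^2\cdot\tau^3\cdot\tau^2(e^2+\tau^2)$. The proof traps $\Sigma$ between finite unions of parallelepipeds whose widths, relative to $\mathcal R$, are proportional to these four factors.

### B. Main Lemmas

Let $\alpha$ be the polar angle of $r$, let $\beta$ be the angle from $r$ to $p$, and let $\omega=\dot\alpha+\dot\beta$. Lemma 1 gives the classical singular-arc relations [1, 2, 12] in convenient variables. Its first two identities parametrize the equal-sign branches of the surface in [12, Theorem 1].

**Lemma 1.** *Let $\Phi(X)=0$ and $\dot\alpha>0$. Then $x:=\cos^2\beta<1/3$ and $|\dot p|^2=\omega^2=(1-3x)/|r|^3$. With $d=\dot\alpha/\omega-1$ and osculating elements $e,\theta$,*

$$1+e\cos\theta=(1-3x)(1+d)^2,\qquad e\sin\theta=(1-d^2)\sin2\beta, \tag{8}$$

$$\Phi_4=\frac{3Q(x,d)}{|r|^6},\qquad\gamma=\frac{3(3-5x)\cos\beta}{|r|^4},\qquad v\cdot\dot p-\nabla U\cdot p=\frac{[(3-5x)d-x]\cos\beta}{|r|^2}. \tag{9}$$

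*If also $\Phi_4=0$, then either $x=d=e=0$, or $x>0$, $|d|<1$, and $e\sin\theta\ne0$. Conversely, every solution of Eq. (6) arises from such a point.*

*Proof.* The two components of $\ddot p=Gp$ give

$$\Phi_2=|p|\Big(\omega^2-\frac{1-3x}{|r|^3}\Big),\qquad\dot\omega=-\frac{3\sin2\beta}{2|r|^3}-\frac{2\omega\Phi_1}{|p|}.$$

Put $\rho=r\cdot v/|r|^2$. Up to multiples of $\Phi_1$ and $\Phi_2$,

$$\Phi_3=3|p||r|^{-3}\big[(1-3x)\rho-(2\omega-\dot\alpha)\sin2\beta\big].$$

If $x=1/3$, then $\Phi=0$ forces $\omega=\dot\alpha=0$, which is excluded. Hence $x<1/3$ and $\rho=\omega(1-d)\sin2\beta/(1-3x)$. Equation (8) follows from $1+e\cos\theta=|r|^3\dot\alpha^2$ and $e\sin\theta=|r|^3\dot\alpha\rho$.

By scaling, take $|r|=1$. Without thrust, $\dot\rho=\dot\alpha^2-1-\rho^2$ and $\ddot\alpha=-2\rho\dot\alpha$. The derivative of the bracket above is then

$$x(1-x)(16d^2-4d)+(1-3x)\big[(3-7x)d^2-2xd-3x\big]=Q(x,d).$$

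The other two formulas in Eq. (9) are direct substitutions.

We have $Q(0,d)=3d^2$. For $0<x<1/3$ we have $Q(x,0)<0$, $Q(x,1)=3-9x+24x^2>0$, and $Q(x,-1)=3+3x+4x^2>0$. Thus $Q$ has two analytic roots $-1<d_-(x)<0<d_+(x)<1$, which proves the alternative.

For the converse, choose $\beta$ to satisfy Eq. (8), and set $|p|=1$, $\omega=\dot\alpha/(1+d)$, and $\dot p=\omega p^\perp$. ∎

For the rest of this subsection, fix a regular datum $D_0$ with eccentricity $e_0$. The datum $D$ ranges over a small neighborhood $\mathcal N$ of $D_0$, with $e>0$, and $\tau$ is small. Constants are independent of $D$ and $\tau$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. When $e_0>0$, factors of $e$ can be absorbed into the constants. Bars denote quantities evaluated along a critical pair.

**Lemma 2.** *If $\mathcal N$ is small, all its data are regular, and the points $(t_0,\bar X(t_0))$ of their critical pairs are bounded in number and uniformly separated.*

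*For each pair there is an interval $I_0\subset[0,T]$, containing a neighborhood of $t_0$ of fixed size, such that $(y,\Phi)$ are analytic coordinates in a fixed neighborhood of $\bar X(I_0)$. If $e_0=0$, then $I_0=[0,T]$.*

*In these coordinates write $\Phi_4=F(y,\Phi)$, $f(y)=F(y,0)$, and $\gamma_0(y)=\gamma(y,0)$. There are numbers $\nu,\Gamma$ with $|\nu|\asymp|\Gamma|\asymp1$ such that, along every admissible trajectory, for $t\in I_0$ and $s=t-t_0$,*

$$\begin{gathered}\partial_yF=O(e+|\Phi|),\qquad f(y)=f(\bar y)+O(e^2\tau),\qquad\tfrac d{dt}f(y)=e^2[\nu+O(\tau+|s|)],\\ \gamma_0(y)=-e[\Gamma+O(\tau+|s|)],\qquad\tfrac d{dt}\gamma_0(y)=O(e).\end{gathered} \tag{10}$$

*Moreover, on $I_0$,*

$$|\bar\Phi_j|\le Ce^2|s|^{5-j}\ \ (j\le3),\qquad\bar\Phi_0/(\nu e^2s^5)\asymp1. \tag{11}$$

*Proof.* The derivative of $\Phi$ with respect to $(p,\dot p)$, in the direction of a Jacobi field $q$, is the 3-jet of $n\cdot q$. Thus (R2) says that $(y,\Phi)$ are local coordinates.

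Suppose $e_0>0$. In these coordinates, critical times are zeros of $f(\bar y(t))$, and they are simple by (R1). They persist under changes of $D$. No others appear, because Lemma 1 confines critical pairs to a compact set. Equation (9) gives $\Gamma\ne0$. The estimates are Taylor expansions, and (R3) persists by Eq. (11) and transversality.

Suppose $e_0=0$. By Lemma 1 and compactness, critical pairs are close to points with $x=d=0$. At these points $p$ is the unit tangent field of the circular orbit or its negative. By the Hill–Clohessy–Wiltshire solution, $q\mapsto n\cdot q$ is an isomorphism onto the span of $1,t,\cos t,\sin t$. Hence the coordinates exist along the whole circle, and $\partial_\Phi F=(0,0,-1,0)$ there.

Equation (8) can be solved analytically for $d$ and $\cos\beta$ in terms of $(e\cos\theta,e\sin\theta)$. It gives $d=\frac12e\cos\theta+O(e^2)$ and $\cos\beta=\pm\frac12e\sin\theta+O(e^2)$. Therefore

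$$|r|^6f=\tfrac94e^2\cos2\theta+O(e^3),\qquad|r|^4\gamma_0=\pm\tfrac92e\sin\theta+O(e^2), \tag{12}$$

and these expansions can be differentiated. The zeros of $f(\bar y(t))$ are thus simple, interior, and located where $\cos2\theta=O(e)$. Equation (10) follows, with $|\nu|\to9/2$ and $|\Gamma|\to9/(2\sqrt2)$ as $e\to0$.

Along a critical pair,

$$\bar\Phi_0^{(4)}+\bar\Phi_0''=\tfrac12\nu e^2\sin2s+O\big(e^3|s|+(e+|\bar\Phi|)|\bar\Phi|\big),$$

with zero initial data at $s=0$. Integration gives the first part of Eq. (11), together with

$$\bar\Phi_0=\tfrac1{24}\nu e^2(6s-8\sin s+\sin2s)+O(e^3|s|^5).$$

The function in parentheses has derivative $4(1-\cos s)^2$, so it is comparable to $s^5$ on bounded intervals. This proves the rest of Eq. (11), and also (R3). ∎

A critical pair is *inward* if $\Gamma>0$. Exactly one of $(t_0,\pm\bar p)$ is inward. For a given pair, let $\mathcal C(L)$ be the set of extremals with the prescribed initial state such that $X(t_0)$ lies in the coordinate neighborhood and

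$$\lambda(t_0)=1,\qquad|\Phi_j(t_0)|\le Le^2\tau^{5-j}\quad(j=0,\dots,3).$$

Constants in statements about $\mathcal C(L)$, including the bound on $\tau$, may depend on $L$. The singular feedback is $c_s=-mf(y)/(\varepsilon\gamma_0(y))$.

**Lemma 3.** *There is $M=M(L)$ such that every extremal in $\mathcal C(L)$ has the following properties, where $W=[t_-,t_+]=[t_0-M\tau,t_0+M\tau]$.*

1. *On $[0,T]$, $|X-\bar X|+|\lambda-1|+|\dot\lambda|\le C\varepsilon$. On $I_0$, $|\Phi_j|\le Ce^2(\tau+|s|)^{5-j}$ and $|\lambda-1|\le C\varepsilon e^2(\tau+|s|)^6$.*
2. *On $I_0\setminus W$, $1/2\le S/\bar\Phi_0\le2$. Outside $I_0$, the zeros of $S$ are uniformly transversal, with one near each zero of $\bar\Phi_0$.*
3. *On $W$,*

$$\dot\Phi_3=e^2\tau[\Gamma+O(\tau)](c_s-c)+O(|\Phi_1|+|\Phi_2|+|\Phi_3|),\qquad\dot c_s=\frac{\nu}{\Gamma\tau}[1+O(\tau)]. \tag{13}$$

4. *We have $c=c_s$ almost everywhere on $W\cap\{S=0\}$. Suppose that $\Gamma>0$ and that $S,\Phi_1,\Phi_2,\Phi_3$ vanish at one end of a subinterval of $W$. If $c_s-c$ has a constant sign there, weak or strict, then $S$ has the same sign in its interior.*

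*Proof.* We have $X(t_0)-\bar X(t_0)=O(\varepsilon)$, so the first bound follows from Gronwall's inequality. By Eqs. (4) and (10), on $I_0$,

$$\tfrac d{dt}(\Phi_3-\bar\Phi_3)=O(e^2\tau+|\Phi-\bar\Phi|).$$

Hence $|\Phi_j-\bar\Phi_j|\le Ce^2\tau(\tau+|s|)^{4-j}$. With Eqs. (5) and (11) and (R3), this proves statements 1 and 2.

The functions $\Phi_1,\dots,\Phi_4$ and $\gamma$ are homogeneous of degree one in $(p,\dot p)$. Therefore

$$\dot\Phi_3=|p|(f+\varepsilon b\gamma_0)+O(|\Phi_1|+|\Phi_2|+|\Phi_3|).$$

Equation (10) now gives Eq. (13) and $c_s=O(1)$ on $W$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So $\Phi_1,\Phi_2,\Phi_3,\dot\Phi_3$ vanish almost everywhere on $\{S=0\}$, and $c=c_s$ there.

For the sign rule, let $t_1$ be the end in question. Since $c_s-c$ has constant sign, Gronwall's inequality gives

$$\Phi_3(t)=e^2\tau\Gamma[1+O(\tau)]\int_{t_1}^t(c_s-c).$$

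Three more integrations, using Eq. (5), complete the proof. ∎

**Lemma 4.** *There is $L_0$ such that every extremal whose switching function vanishes on a set of positive measure belongs, after normalization, to $\mathcal C(L_0)$ for some critical pair.*

*Proof.* As above, there is a time $t_1$ at which $p\ne0$, Eq. (4) holds, and $S=\Phi_1=\Phi_2=\Phi_3=\dot\Phi_3=0$. Normalize so that $\lambda(t_1)=1$. Then $\Phi(t_1)=0$ and $\Phi_4(t_1)=O(\varepsilon)$.

By Lemma 1 and compactness, $(t_1,X(t_1))$ is close to a critical pair if $e_0>0$. If $e_0=0$, then $X(t_1)$ lies in one of the two coordinate neighborhoods along the circle. In both cases $f(y(t_1))=-\varepsilon b\gamma_0=O(e^2\tau)$, and so $f(\bar y(t_1))=O(e^2\tau)$. Equation (10), or Eq. (12) when $e_0=0$, gives a critical time $t_0$ with $|t_1-t_0|\le C\tau$.

Between these two times, $\dot\Phi_3=O(e^2\tau+|\Phi|)$. Hence $\Phi_j(t_0)=O(e^2\tau^{5-j})$ and $\lambda(t_0)=1+O(e^2\tau^5)$. Dividing the multiplier by $\lambda(t_0)$ proves the claim. ∎

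A *ramp* is an extremal in $\mathcal C(L_0)$ with a singular arc on which $c_s$ runs through all of $(0,1)$. By statement 4 of Lemma 3, its throttle on $W$ is $\min\{1,\max\{0,c_s\}\}$.

**Lemma 5.** *Every inward critical pair has a ramp.*

*Proof.* Let $(y',m')$ lie in the closed ball of radius $K\varepsilon$ about $(\bar y(0),1)$. Along the unpowered arc starting from $y'$, the function $f$ has a unique zero $t_1$ near $t_0$, and $t_1-t_0=O(\tau)$.

Start at time $t_1$ from this arc, with mass $m'$, $\Phi=0$, and $\lambda=1$. Integrate Eqs. (1) and (3) in both time directions with $n=p/|p|$. Use $c=\min\{1,\max\{0,c_s\}\}$ for $|t-t_0|\le M'\tau$, and choose $c$ by the sign of $S$ elsewhere.

The estimates in Lemma 3 use the initial state only through $y-\bar y=O(\varepsilon)$ and $m-1=O(\varepsilon)$. They therefore apply here, with constants depending on $K$. While $0\le c_s\le1$ we have $\Phi\equiv0$. On either side, the sign rule shows that the maximum condition holds. For large $M'$, all remaining switches are transversal. The result is an extremal on $[0,T]$ whose initial state $(y'',m'')$ depends continuously on $(y',m')$.

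Since the thrust is bounded, $|(y'',m'')-(y',m')|\le C\varepsilon$ for small $\varepsilon$, with $C$ independent of $K$. Take $K>C$. By Brouwer's theorem, the map

$$(y',m')\mapsto(\bar y(0),1)+(y',m')-(y'',m'')$$

has a fixed point. Its extremal has the prescribed initial state, and lies in $\mathcal C(L_0)$ by Lemma 4. ∎

**Lemma 6.** *For an inward pair, every extremal in $\mathcal C(L)$ is the unique global minimizer for its endpoint.*

*Proof.* Let tildes denote an admissible process with the same endpoint and no greater cost. Put

$$\xi=(\tilde r-r)/\varepsilon,\qquad w(t)=\int_0^t(\tilde b-b),\qquad g=\tilde b(\tilde n-n).$$

Both $\xi$ and $w$ are uniformly bounded, and $\xi,\dot\xi$ vanish at $0$ and $T$. Since $\tilde m=m\exp(-\varepsilon kw)$, we have

$$\dot w=(\tilde c-c)/\tilde m+b[\exp(\varepsilon kw)-1]. \tag{14}$$

The assumption on the cost means $w(T)\le0$. Below, $\|\cdot\|$ is the norm of $L^2(0,T)$.

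*Step 1: cost inequality.* Subtracting the dynamics gives

$$\ddot\xi=G\xi+\dot w\,n+g+\tfrac\varepsilon2D^3U(\xi,\xi,\cdot)+O(\varepsilon^2|\xi|^2). \tag{15}$$

Multiply by $p$ and integrate, noting that $\int p\cdot(\ddot\xi-G\xi)=0$. By Eqs. (5) and (14),

$$\int|p|\dot w=\lambda(T)w(T)-\int\frac{|S||\tilde c-c|}{\tilde m}+\int bS\,[\exp(\varepsilon kw)-1-\varepsilon kw].$$

Define the sum of nonnegative terms

$$N=\lambda(T)|w(T)|+\int\frac{|S||\tilde c-c|}{\tilde m}+\int\tilde b\,(|p|-p\cdot\tilde n),$$

where $\lambda(T)\ge1$ by Eq. (5). We obtain

$$N\le\frac\varepsilon2\int D^3U(p,\xi,\xi)+C\varepsilon^2\Big(\|\xi\|^2+\int S_+w^2\Big). \tag{16}$$

*Step 2: estimates away from $t_0$.* We have $|p|-p\cdot\tilde n\ge\frac12|p||\tilde n-n|^2$. Where $|p|<1/2$, we have $c=0$ and $|S|\ge1/4$. The Cauchy–Schwarz inequality therefore gives $\int|g|\le C\sqrt N$.

Put $B=\sqrt N/e$ and $I=[t_0-\sigma,t_0+\sigma]$. The small number $\sigma$ is fixed below, independently of $\tau$. Outside $I$, Lemma 3 shows that the set $\{|S|\le e^2h\}$ has measure at most $C_\sigma h$ for every $h>0$. So the integral of $|\tilde c-c|$ outside $I$ is at most $C_\sigma h+CB^2/h$, and hence at most $C_\sigma B$. Integrating Eqs. (14) and (15) forward from $0$ and backward from $T$ gives

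$$|w|+|\xi|+|\dot\xi|\le C_\sigma B\qquad\text{outside }I. \tag{17}$$

*Step 3: the quadratic term.* Write $\xi=\xi_1n+\xi_2n^\perp$, and use the same frame for $G$. On $I_0$, Eq. (15) becomes

$$\begin{aligned}\ddot\xi_1-2\tfrac d{dt}(\omega\xi_2)&=\dot w+O(|\xi|+|g|),\\ \ddot\xi_2+2\tfrac d{dt}(\omega\xi_1)&=(\dot\omega+G_{21})\xi_1+(\omega^2+G_{22})\xi_2+O(\varepsilon|\xi|+|g|).\end{aligned} \tag{18}$$

Integrate the second equation twice from the left end of $I$. With Eq. (17), this gives

$$\|\xi_2\|\le C\sigma\|\xi\|+C_\sigma B. \tag{19}$$

Expand $D^3U(p,\xi,\xi)=\gamma\xi_1^2+2\gamma_{12}\xi_1\xi_2+\gamma_{22}\xi_2^2$. We claim that

$$\Big|\int(2\gamma_{12}\xi_1\xi_2+\gamma_{22}\xi_2^2)\Big|\le Ce\|\xi_2\|(\|\xi\|+B). \tag{20}$$

This is immediate if $e_0>0$. If $e_0=0$, the coefficients differ by $O(e)$ from their circular values:

$$\gamma_{12}=\pm3,\qquad\gamma_{22}=G_{21}=\dot\omega=0,\qquad\omega=1,\qquad G_{22}=2.$$

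Put $Y=\int_0^t\xi_2$. One integration of Eq. (18) gives

$$\dot\xi_2+2\xi_1=3Y+O\big(e(|\xi|+\|\xi\|+B)\big).$$

At $t=T$ this yields $|Y(T)|\le Ce(\|\xi\|+B)$. We also have $|Y(T)|\le C\|\xi_2\|$. Multiplying by $\xi_2$ and integrating gives

$$2\int\xi_1\xi_2=\tfrac32Y(T)^2+O\big(e\|\xi_2\|(\|\xi\|+B)\big),$$

which proves Eq. (20).

By Lemmas 2 and 3, $\gamma=O(e)$ throughout, and $\gamma\le-\frac34\Gamma e$ on $I$ when $\sigma$ is small. Using Eqs. (17), (19), and (20), fix $\sigma$ so small that

$$\int D^3U(p,\xi,\xi)\le-\tfrac12\Gamma e\|\xi\|^2+CeB^2. \tag{21}$$

*Step 4: the mass term.* Put $V=\int_0^tw$. Integrating the first line of Eq. (18) twice and using Eq. (17) gives $\|V\|\le C(\|\xi\|+B)$.

Choose a large constant $K$ with $|\ddot S|\le K$ on $I_0$. For $t\in I$ with $S(t)>0$, put $h=\sqrt{S(t)/K}$. On one of the two intervals of length $h$ with endpoint $t$, we have $S\ge S(t)/2$. Call this interval $I_t$; it lies in $I_0$. Since $w=\dot V$ is continuous,

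$$\min_{I_t}|w|\le4h^{-2}\int_{I_t}|V|.$$

Equation (14) then yields

$$|w(t)|\le C\int_{I_t}|\tilde c-c|+Ch^{-1}\mathcal MV(t),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. Thus $S(t)w(t)^2\le CN+C(\mathcal MV(t))^2$. The $L^2$ maximal inequality and Eq. (17) give

$$\int S_+w^2\le C(\|\xi\|^2+B^2). \tag{22}$$

*Step 5: conclusion.* Insert Eqs. (21) and (22) in Eq. (16), and use $\varepsilon=e\tau$:

$$(1-C\tau)N+\varepsilon e\,(\Gamma/4-C\tau)\|\xi\|^2\le0.$$

Hence $N=0$ and $\xi=0$. Then $g=0$, Eq. (15) gives $w=0$, and the two processes coincide. ∎

The next lemma compares two extremals in $\mathcal C(L)$, one of them marked by a star. For $j=0,\dots,3$, define

$$\mu_j=\int_W\frac{(t-t_-)^j}{j!}(b-b^*)\,dt,\qquad\Lambda_j=\Phi_j(t_-)-\Phi_j^*(t_-).$$

The scaled quantities $\hat\mu_j=\mu_j/\tau^{j+1}$ and $\hat\Lambda_j=\Lambda_j/(e^2\tau^{5-j})$ are bounded by Lemma 3. Put $\kappa=e^2/(e^2+\tau^2)$.

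**Lemma 7.** *The starred extremal determines affine coordinates $\zeta$ on the target space, centered at its endpoint, such that*

$$\operatorname{vol}\{|\zeta|\le1\}\asymp\varepsilon^4\tau^8(e^2+\tau^2). \tag{23}$$

*It also determines numbers $A_{33}\asymp1$ and $0\le A'\le C$. The endpoint of any extremal in $\mathcal C(L)$ satisfies*

$$\begin{aligned}\zeta_0&=\hat\mu_0+O(\tau),\\ \zeta_1&=\hat\mu_1+O(e|\hat\Lambda_3|+\tau),\\ \zeta_2&=\hat\mu_2+e^2A'\hat\Lambda_2+O(e|\hat\Lambda_3|+|\hat\mu_0|+|\hat\mu_1|+\tau),\\ \zeta_3&=(1-\kappa)\hat\mu_3+\kappa A_{33}\hat\Lambda_3+O(|\zeta_0|+|\zeta_1|+\tau).\end{aligned} \tag{24}$$

*Moreover, $c_s-c_s^*=O(\tau)$ on $W$.*

*Proof.* Write $\delta$ for the difference between unstarred and starred quantities. Put $\xi=\delta r/\varepsilon$, $a=bn$, and $W^c=[0,T]\setminus W$. By Lemma 2, there is a uniformly nondegenerate basis $q_0,\dots,q_3$ of Jacobi fields along $r^*$ with

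$$n^*\cdot q_j=(t-t_-)^j/j!+O(\tau^4)\qquad\text{on }W.$$

The remainder is uniform because $\ddot r^*$ is bounded. The numbers $z_i=(q_i\cdot\dot\xi-\dot q_i\cdot\xi)(T)$ are affine coordinates of the target, with Jacobian comparable to $\varepsilon^{-4}$. Integration by parts gives

$$z_i=\int_0^Tq_i\cdot\delta a+O\Big(\varepsilon\int|\xi|^2\Big). \tag{25}$$

*Step 1: state variation.* Let

$$\Delta=\sup_{[0,T]}(|\delta p|+|\delta\dot p|+|\delta\lambda|)+\sup_{W^c}|\delta m|,\qquad\mathcal E=|\mu_1|+\tau^3+\Delta.$$

Lemma 3 gives $\Delta=O(\varepsilon)$. Switches outside $W$ occur only if $e_0>0$, and they are uniformly transversal. Hence $\int_{W^c}(|\delta a|+|\delta b|)\le C\Delta$. On $W$ we have $\delta a=n^*\delta b+O(\Delta)$.

It follows that $|\xi|+|\dot\xi|$ is $O(\Delta)$ before $t_-$ and $O(\tau)$ throughout. In particular $\delta f=O(e\varepsilon\tau)$ on $W$, so $\delta c_s=O(\tau)$ there.

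Let $H(t,t')$ be the matrix Jacobi field along $r^*$ with $H=0$ and $\partial_tH=\mathrm{Id}$ at $t=t'$. Put $\xi^0=H(t,t_-)n^*(t_-)$ for $t>t_+$, and $\xi^0=0$ otherwise. Variation of constants and Taylor expansion in $t'\in W$ give $\xi=\mu_0\xi^0+O(\mathcal E)$ outside $W$. On $W$ they give $\xi=O(\tau^2+\Delta)$. Thus

$$\int_0^T|\xi-\mu_0\xi^0|\le C\mathcal E. \tag{26}$$

*Step 2: multiplier variation.* Linearizing $\Phi$ at $t_-$ shows that the Cauchy data of $\delta p$ there equal those of $\sum\Lambda_jq_j$, up to $O(\varepsilon\Delta+\Delta^2)$. Also,

$$\delta\ddot p=G^*\delta p+\varepsilon D^3U(p^*,\xi,\cdot)+O(\varepsilon\Delta+\varepsilon^2\tau^2).$$

Since $\varepsilon\le\tau$, Eq. (26) gives, in $C^1[0,T]$,

$$\delta p=\sum_j\Lambda_jq_j+\varepsilon\mu_0q^0+O(\varepsilon\mathcal E), \tag{27}$$

where $q^0$ is bounded in $C^1$ and depends only on the starred extremal.

Equation (5) gives $\delta\lambda=O(\varepsilon\mathcal E)$. Outside $W$, the mass equation gives

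$$\delta(1/m)=\varepsilon k\mu_0\mathbf 1_{t>t_+}/m^*+O(\varepsilon\mathcal E).$$

Absorbing the term $\varepsilon\Delta$, we obtain

$$\Delta\le C\big(|\Lambda|+\varepsilon(|\mu_0|+|\mu_1|+\tau^3)\big). \tag{28}$$

*Step 3: endpoint.* Define the bounded positive semidefinite matrix

$$A_{ij}=\int_{W^c\cap\{S^*>0\}}\frac{(q_i\cdot n^{*\perp})(q_j\cdot n^{*\perp})}{m^*|p^*|}\,dt+\sum\frac{(q_i\cdot n^*)(q_j\cdot n^*)}{m^*|\dot S^*|},$$

where the sum runs over the switching times outside $W$.

The window $W$ contributes $\mu_i+O(\tau\Delta+\tau^5)$ to Eq. (25). Outside $W$, the thrust direction turns by $n^{*\perp}\cdot\delta p/|p^*|+O(\Delta^2)$. At each switch, the burn lengthens by $(n^*\cdot\delta p-\delta\lambda)/|\dot S^*|+O(\Delta^2)$. Finally, $\varepsilon\int|\xi|^2\le C\varepsilon\tau(|\mu_0|+\mathcal E)$. Equations (27) and (28) now give

$$z=\mu+A\Lambda+\varepsilon\mu_0h+O(R),\qquad R=e\tau^3\big(e|\hat\Lambda_3|+|\hat\mu_0|+|\hat\mu_1|+\tau\big)+\tau^5,$$

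where the bounded vector $h$ depends only on the starred extremal.

Since $\varepsilon(z_0-\mu_0)=O(R)$, the vector $z'=z-\varepsilon z_0h$ equals $\mu+A\Lambda+O(R)$. Set

$$\zeta=\Big(\frac{z_0'}\tau,\ \frac{z_1'}{\tau^2},\ \frac{z_2'-A_{23}z_3'/A_{33}}{\tau^3},\ \frac{z_3'}{\tau^2(e^2+\tau^2)}\Big),\qquad A'=A_{22}-\frac{A_{23}^2}{A_{33}}.$$

Provided $A_{33}\asymp1$, this gives Eq. (23) and the first three lines of Eq. (24). For the last line, use $|\hat\mu_0|+|\hat\mu_1|\le|\zeta_0|+|\zeta_1|+C(e+\tau)$ and $e\tau\le e^2+\tau^2$.

It remains to bound $A_{33}$ from below. The engine is on along one side of $W$ in $I_0$. If $A_{33}$ tended to zero as $D\to D_0$ and $\tau\to0$, the limit fields would satisfy $q_3=u(t)\bar p$ on a one-sided neighborhood of $t_0$. The Jacobi equation would give $\ddot u\bar p+2\dot u\dot{\bar p}=0$. By Lemma 1, $\bar p$ and $\dot{\bar p}$ are independent near $t_0$, so $u$ would be constant. This contradicts the prescribed 3-jet of $n\cdot q_3$. ∎

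The next lemma forces a small switching function to vanish identically. The argument is an energy method of the kind used to prove compact support for higher-order equations [13]. It avoids constructing the chattering synthesis of [6, 7].

**Lemma 8.** *Let $\psi_0,\dots,\psi_3$ be Lipschitz functions on $[-\ell,\ell]$ with*

$$\psi_0'=\psi_1-h\psi_0,\quad\psi_1'=\psi_2,\quad\psi_2'=\psi_3,\quad|h|\le1,\quad|\psi_3'|\le K,\quad\psi_0\psi_3'\le-\delta|\psi_0|,$$

*where $\delta>0$. If $\max_j\|\psi_j\|_\infty$ is small enough in terms of $\ell,K,\delta$, then $\psi_0\equiv0$ on $[-\ell/2,\ell/2]$.*

*Proof.* Put $H=\psi_1\psi_2-\psi_0\psi_3$ and $\rho=\max_j|\psi_j|^{1/(4-j)}$. Then $|H|\le2\rho^5$ and, by smallness, $H'\ge\frac\delta2|\psi_0|$. There is $\eta=\eta(K,\delta)\in(0,1)$ such that

$$H(t+\rho(t))-H(t)\ge\eta\rho(t)^5\qquad(t\le0).$$

To see this, rescale so that $\rho(t)=1$; the hypotheses are preserved. If no such $\eta$ existed, the Arzelà–Ascoli theorem would give a limit with $\psi_0\equiv0$ on a unit interval. All its components would then vanish, contradicting $\rho=1$.

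Suppose $H(-\ell/2)<0$. Set $s_0=-\ell$ and $s_{i+1}=s_i+\rho(s_i)$. As long as $s_{i+1}\le-\ell/2$,

$$\eta\rho(s_i)^5\le|H(s_i)|,\qquad|H(s_{i+1})|\le(1-\eta/2)|H(s_i)|.$$

These steps have total length at most $C|H(-\ell)|^{1/5}$, and any single step is small. The sequence therefore never passes $-\ell/2$, and $H(s_i)\to0$. This contradicts the monotonicity of $H$. Hence $H(-\ell/2)\ge0$.

Time reversal gives $H(\ell/2)\le0$. Thus $H'=0$, and so $\psi_0=0$, between these points. ∎

**Lemma 9.** *Let the starred extremal in Lemma 7 be a ramp of an inward pair. There is $\eta>0$ such that, for small $\tau$, every extremal in $\mathcal C(L)$ with $|\zeta|\le\eta$ has a singular arc.*

*Proof.* Otherwise there is a sequence of data and extremals without singular arcs along which $\tau\to0$ and $\zeta\to0$. Pass to a subsequence on which all bounded parameters converge.

The first line of Eq. (24) gives $\hat\mu_0\to0$. The last line gives $\lim\hat\mu_3\hat\Lambda_3\le0$. It also gives $e\hat\Lambda_3\to0$, because $\kappa\to1$ unless $e\to0$. The two middle lines then give $\hat\mu_1\to0$ and $\lim\hat\mu_2\hat\Lambda_2\le0$. In the limit, therefore,

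$$\hat\mu_0=\hat\mu_1=0,\qquad\sum_j\hat\mu_j\hat\Lambda_j\le0. \tag{29}$$

Use the time $\sigma=(t-t_-)/\tau\in[0,2M]$. Along a further subsequence, $c-c^*$ converges weakly to a function $u$. By Eq. (13) and $\delta c_s=O(\tau)$, the functions $(S-S^*)/(e^2\tau^5)$ converge uniformly to the solution of

$$\chi^{(4)}=-\Gamma u,\qquad\chi^{(j)}(0)=\hat\Lambda_j.$$

The maximum condition gives $(S-S^*)(c-c^*)\ge0$, so $\int\chi u\ge0$.

Let $V''=u$ with $V(0)=V'(0)=0$. By Eq. (29), $V$ and $V'$ also vanish at $2M$. Two integrations by parts give

$$0\le\int\chi u=\sum_j\hat\mu_j\hat\Lambda_j-\Gamma\int V^2.$$

Hence $V=0$ and $u=0$.

By Eq. (13), $c_s^*$ converges to an affine function. Choose a closed interval on which this function lies in $[1/4,3/4]$. There, $c$ converges to it weakly and $c_s$ converges to it uniformly.

Put $\psi_0=S/(e^2\tau^5)$ and $\psi_j=\Phi_j/(e^2\tau^{5-j})$ for $j=1,2,3$. These functions are bounded and uniformly Lipschitz. Every limit of $\psi_0$ vanishes on the chosen interval, since otherwise $c$ would be identically $0$ or $1$ on a subinterval. Therefore all $\psi_j$ tend to zero uniformly there.

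Equations (5) and (13) verify the remaining hypotheses of Lemma 8, with $h=\tau\varepsilon kb$ and $\delta=\frac18\lim\Gamma$. So $S$ vanishes on an interval, on which $c=c_s\in(0,1)$. This is a contradiction. ∎

### C. Proof of Theorem 1

*Proof.* On each branch $d=d_\pm(x)$, Eq. (8) makes $e$ a positive analytic algebraic function of $x\in(0,1/3)$. It tends to $0$ as $x\to0$, and its limit as $x\to1/3$ is at least $1$. It therefore takes each value in $(0,1)$ a finite, nonzero number of times. Critical anomalies occur in pairs $\pm\theta$ with $\sin\theta\ne0$. The description for small $e$ follows from Eq. (12), and Lemma 2 proves that the regular set is open.

To prove full measure, consider the four families of critical points given by the signs of $d$ and $\sin2\beta$. On each family, scale to $|r|=1$. Then $\Phi_5$ and the determinant expressing (R2) are analytic in $x$, and they are nonzero for small $x$ by Lemma 2. They therefore vanish for at most countably many $x$.

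We next claim that, *if $x$ is rational and $e(x)<1$, then $|\bar p|^2-1$ has no real multiple zero other than $t_0$.*

Return to unit semi-major axis, and let $E$ be the eccentric anomaly. A basis of Jacobi fields is

$$v,\qquad r^\perp,\qquad\partial_er\ \text{at fixed mean anomaly},\qquad2r-3(t-t_0)v.$$

The coordinates of $\bar X(t_0)$ are algebraic numbers. Hence

$$\bar p=q(E)+\ell\,(t-t_0)\,v(E),$$

where $\ell$ is algebraic and $q,v$ are rational functions of $Z=\exp(iE)$ with algebraic coefficients.

The first three basis fields do not change the orbital energy. By the last formula in Eq. (9), $\ell=0$ would therefore force $d=x/(3-5x)$. But

$$Q\Big(x,\frac x{3-5x}\Big)=-\frac{x(1-3x)(27-75x+60x^2)}{(3-5x)^2}\ne0.$$

Thus $\ell\ne0$.

Put $\Pi(E,u)=|q+uv|^2-1$. At a multiple zero $t_1$, with $u=\ell(t_1-t_0)$,

$$\Pi=0,\qquad\partial_E\Pi+\ell(1-e\cos E)\,\partial_u\Pi=0.$$

Suppose that $Z(t_1)$ is transcendental. Then the resultant in $u$ of these two polynomials vanishes identically, so they share a root $u(E)$ that is an algebraic function of $Z$. Differentiating $\Pi(E,u(E))=0$ gives

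$$\partial_u\Pi\cdot[u'-\ell(1-e\cos E)]\equiv0.$$

The second factor cannot vanish identically, since $E$ is not an algebraic function of $Z$. If the first did, the discriminant of $\Pi$ would vanish, giving $|v|^2\equiv(q\cdot v^\perp)^2$. But $|v|^2=(1+e\cos E)/(1-e\cos E)$ has simple complex zeros and is not the square of a rational function of $Z$.

So $Z(t_1)$ is algebraic, and then $t_1-t_0$ is algebraic because $\Pi=0$. By Kepler's equation, $E(t_1)-E(t_0)$ is algebraic. The number $\exp(i[E(t_1)-E(t_0)])$ is algebraic as well. The Hermite–Lindemann theorem states that the exponential of a nonzero algebraic number is transcendental. Hence $t_1=t_0$, which proves the claim.

In each family, the points $(x,t_1-t_0)$ with $e(x)<1$ and a multiple zero at $t_1\ne t_0$ form a real-analytic subset of an open planar set. This subset has countably many connected components. Each projects onto an interval of values of $x$ containing no rational number, that is, onto a point. Thus only countably many eccentricities are exceptional.

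For any other $e$, a datum is regular unless its initial or final anomaly belongs to a countable set. Fubini's theorem completes the proof. ∎

### D. Proof of Theorem 2

*Proof.* By compactness, it suffices to work in one neighborhood $\mathcal N$.

First, $\operatorname{vol}\mathcal R\asymp\varepsilon^4$. The upper bound follows from Gronwall's inequality. For the lower bound, take $c=1$ and $n=\sum h_jq_j$, where the $q_j$ form a basis of Jacobi fields along the departure arc and $h$ lies in a small fixed ball. The map $h\mapsto(y(T)-\bar y(T))/\varepsilon$ is $C^1$-close to a linear map, which is invertible because the Gram matrix of the $q_j$ is.

Lemma 4 proves statement 1. By Lemmas 4 and 7, the endpoints of all extremals with $0<c<1$ on a set of positive measure lie in a bounded number of sets $\{|\zeta|\le C\}$. Equation (23) gives the upper bound.

For the lower bound, choose an inward pair and a ramp, and apply Lemmas 7 and 9 with $L=2L_0$. Let $\mathcal B=\{|\zeta|<\eta\}$, and let $\mathcal Z$ be the set of points of $\mathcal B$ reached by extremals in $\mathcal C(2L_0)$. By Lemmas 6 and 9, $\mathcal Z\subset\Sigma$. We show that $\mathcal Z=\mathcal B$.

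The set $\mathcal Z$ contains the endpoint of the ramp. It is also closed in $\mathcal B$. Indeed, a sequence of extremals with bounded multipliers has a subsequence whose states and multipliers converge uniformly and whose controls $(c,cn)$ converge weakly. The equations and the maximum condition are affine in $(c,cn)$, so they pass to the limit.

To prove that $\mathcal Z$ is open, take $y_f\in\mathcal Z$. Its extremal has a singular arc by Lemma 9, and hence belongs to the smaller class $\mathcal C(L_0)$ by Lemma 4. The critical pair is the same, since distinct pairs are separated.

Any solution $(p',\lambda')$ of Eq. (3) along this process that satisfies $p'=\lambda'n$ on a subinterval of the singular arc has $\lambda'$ constant there. It is therefore a multiple of $(p,\lambda)$ on that subinterval, and hence everywhere. We use this fact twice.

First, vary $u=cn$ on a compact subinterval of the singular arc, keeping $c=|u|$. If the differential of the endpoint map were not onto, there would be a nonzero solution $(p',\lambda')$ of this kind with $\lambda'(T)=0$. This is impossible, since $\lambda(T)\ge1$. Thus targets $y_i\to y_f$ are eventually reachable, with costs tending to the optimal cost of $y_f$.

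Second, take minimizers for the targets $y_i$, with multipliers of unit norm. By compactness and the uniqueness in Lemma 6, every subsequential limit is the given process with some nonzero multiplier. The maximum condition gives $p'=\lambda'n$ on the singular arc, so this multiplier is a positive multiple of $(p,\lambda)$. After normalization, the minimizers for $y_i$ therefore belong to $\mathcal C(2L_0)$ for large $i$. This proves that $\mathcal Z$ is open.

Since $\mathcal B$ is connected, $\mathcal Z=\mathcal B$. Equation (23) gives $P\ge C^{-1}\tau^8(e^2+\tau^2)$, which is the lower bound in Eq. (7). ∎

### E. Proof of Theorem 3

*Proof.* A minimizer with a singular arc belongs to some $\mathcal C(L_0)$ by Lemma 4. The generalized Legendre–Clebsch condition [2, 3] states that $D^3U(p,p,p)\le0$ along an optimal intermediate-thrust arc. The critical pair is therefore inward, and Lemma 6 gives uniqueness. Lemma 3 gives the location of the singular arcs and the slope of the throttle.

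Take a maximal interval on which $S\equiv0$. If the extremal is not a ramp, then $0<c_s<1$ at one of its ends. We apply the classical junction argument [2, 4] there.

Suppose that $S\ge0$ on a short interval just beyond this end. Almost everywhere on it, either $c=1$ or $c=c_s$, so $c_s-c\le0$. The sign rule gives $S\le0$, and hence $S\equiv0$, contradicting maximality. The case $S\le0$ is symmetric. Thus $S$ takes both signs arbitrarily close to this end, and there are infinitely many arcs of both kinds.

It remains to estimate the volume of the endpoints of ramps. For two ramps of the same pair, Lemma 7 gives $c-c^*=O(\tau)$ on $W$, so $\hat\mu=O(\tau)$. Their singular arcs overlap. Integrating the difference of Eq. (13) from a common singular time gives $\hat\Lambda_2,\hat\Lambda_3=O(\tau)$. By Eq. (24), all ramps of this pair end in $\{|\zeta|\le C\tau\}$. By Eq. (23) and Theorem 2, this set has volume at most $C\tau^4\operatorname{vol}\Sigma$. ∎

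### F. Summary of the Theoretical Results

For regular planar data and small $\tau=\varepsilon/e$, the results are as follows.

1. Singular arcs are possible only near the anomalies given by Eq. (6), which depend on the departure eccentricity alone.
2. Each passage through such an anomaly produces an open set of targets whose unique global optimum has a singular arc. The resulting probability is comparable to $\tau^8(e^2+\tau^2)$.
3. Given that a singular arc occurs, the optimal control chatters with probability $1-O(\tau^4)$.

## IV. Numerical Values

Equation (6) is solved by choosing $x$ and taking a root of a quadratic. Table 1 lists a few rounded solutions. They play no role in the proofs.

**Table 1. Some critical anomalies.**

| $x$ | $d$ | $e$ | $\theta$ [deg] |
|---|---|---|---|
| 0.01 | 0.109 | 0.275 | ±45.6 |
| 0.01 | −0.089 | 0.278 | ±134.7 |
| 0.10 | 0.357 | 0.598 | ±61.1 |
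| 0.10 | −0.193 | 0.794 | ±133.3 |

By Eq. (13), the singular arc of a ramp lasts $\Gamma\tau[1+O(\tau)]/|\nu|$. For small $e$ and $\tau$, this is asymptotic to $\varepsilon/(\sqrt2\,e)$ radians of mean anomaly.

A small thrust need not give a small $\tau$. At 1 AU, an acceleration of $0.1\ \mathrm{mm/s^2}$ corresponds to $\varepsilon\approx0.017$, which is about the eccentricity of the Earth's orbit. Such a departure has $\tau\approx1$ and lies outside the range in which Theorem 2 shows singular arcs to be rare.

## V. Conclusions

For planar, fixed-time, minimum-fuel rendezvous with regular data and small $\varepsilon/e$, the probability of a globally optimal singular arc is either zero or comparable to $\varepsilon^8/e^6+(\varepsilon/e)^{10}$. An algebraic test on the departure arc decides which case holds. This supports the bang-bang assumption on a fixed generic ellipse, and shows that the relevant small parameter is the ratio of thrust to eccentricity.

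The constants in the estimates have not been computed. The analysis does not cover departures with $e$ below a large multiple of $\varepsilon$, flight times that grow as the thrust decreases, or three-dimensional transfers.
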